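# When Are Targeted Promotions Hard to Plan, and When Do They Pay? A Dichotomy for Demand Models with Customer Trends

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A retailer plans prices for one item, for each customer and period. Demand depends on the price and on *exposure*, a weighted sum of recent purchases in a known network. We ask which demand functions allow near-optimal planning on every network, and which make temporary promotions profitable in a stationary market.

**Academic / Practical Relevance:** Hardness results and approximation algorithms for network pricing have been obtained one demand model at a time. We classify all positive, monotone, Lipschitz, efficiently computable demand functions. The setting has finite price ladders, nonnegative margins, nonnegative trend effects that do not amplify shocks, and no promotion limit or inventory constraint.

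**Methodology:** Profit is in general neither submodular nor supermodular in the promotions. We identify when the optimized future profit is nevertheless supermodular in past sales, and use this to show that a local linear programming relaxation is tight up to discretization. The converse uses reductions from Max-Cut.

**Results:** Call demand *reinforcing* if it is convex in exposure and the percentage lift from a discount never falls as exposure rises. For reinforcing demand there is a fully polynomial-time approximation scheme, and an exact polynomial-time algorithm if demand is also affine in exposure. Constant personalized prices are then optimal in the long run on every stationary network in which shocks decay. For every other demand function in our class, the problem is APX-hard, and alternating prices beat all constant prices on some stationary network of two customers.

**Managerial Implications:** In this setting, and unless P = NP, the demand models under which recurring promotions can pay are exactly those under which promotions are hard to plan.

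*Key words:* Retail Operations, Promotion Targeting, Network Pricing, Approximation Algorithms, Supermodularity

## 1. Introduction

A discount given to one customer can generate sales to others. Baardman et al. (2023) estimate a network of such customer-to-customer trends from transactions, and use it to decide whom to promote and when. They show that this planning problem is NP-hard and analyze a greedy algorithm. Much of the network pricing literature has the same shape: a demand model is fixed, a hardness result follows, and an approximation algorithm recovers a fraction of the optimum.

This leaves two questions open. The first is where the difficulty comes from. It could be inherent in pricing over a large directed network, or it could result from the chosen demand function. The distinction matters because the gains reported by Baardman et al. (2023) are 3–11%, much less than the loss that a constant-factor guarantee permits. The second question is why prices should move at all. Influence is a reason to charge some customers less than others, but it need not be a reason to switch their discounts on and off.

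We show that both questions have the same answer, which can be read from the demand function of a single customer.

### 1.1. Contributions

All results concern the model of Section 2. In particular, plans are fixed in advance, margins and trend weights are nonnegative, and the network does not amplify shocks.

1. *A complete classification.* Theorem 1 divides demand models into reinforcing and non-reinforcing ones. This division determines both the approximability of promotion targeting and whether recurring promotions can pay.

2. *Algorithms for reinforcing demand.* The algorithms place no restriction on the shape of the network, and demand curves may differ across customers and periods.
   - (a) *An approximation scheme.* The Marginal-LP algorithm attains any accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. A promotion limit shared by several items without cross-item effects costs at most one further item's profit (Section 3.2).
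   - (b) *An exact algorithm.* When demand is affine in exposure, the reinforcing condition says that followers are at least as price-sensitive as independent buyers. An optimal plan can then be found in polynomial time (Section 3.2.1).

3. *Optimality of constant prices.* For stationary reinforcing demand with decaying shocks, one constant price per customer loses only a bounded amount over any horizon (Section 4.1).

4. *A converse for every other demand model.* Any failure of the condition gives APX-hardness with two prices, at most five periods and time-invariant parameters. It also gives a two-customer network on which high-low pricing beats every constant plan (Section 4.2).

### 1.2. Literature Review

The first related stream studies algorithms for marketing over networks. Kempe et al. (2003) treat seeding by submodular maximization. Hartline et al. (2008), Arthur et al. (2009) and Lu and Lakshmanan (2012) add prices. Candogan et al. (2012) solve a linear demand model with continuous prices, and use Max-Cut to prove its two-price version NP-hard. Our reductions start from the same problem, but must work for an arbitrary non-reinforcing demand function. Cohen and Harsha (2020) give efficient algorithms for customers with known deterministic utilities, and Bracale and Michailidis (2026) study equilibrium and learning with nonlinear utilities. These papers analyze specified models. We know of no earlier classification over demand functions.

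The second stream asks when prices should cycle. Known reasons include reference effects (Kopalle et al. 1996), strategic waiting (Besbes and Lobel 2015) and word of mouth (Ajorlou et al. 2018). In one-dimensional growth models, the sign of a cross derivative separates monotone from oscillating optimal paths (Benhabib and Nishimura 1985). Our criterion applies to any number of interacting customers and any memory length.

Our tools come from a third stream. The link between elasticity and monotone optimal prices is classical (Milgrom and Shannon 1994). So are supermodular dynamic programming (Amir 1996, Topkis 1998) and directional convexity (Shaked and Shanthikumar 1990). Rounding marginal distributions with one shared random variable underlies submodular minimization (Lovász 1983, Bach 2019).

The closest result in spirit is that of Thapper and Živný (2016): every finite-valued constraint language is either solved by a local linear program or NP-hard. It concerns sums of local functions over a fixed finite domain. Here sales are real-valued, and one price affects arbitrarily distant customers. The main new step is Lemma 1, which shows that optimizing a price preserves supermodularity although the objective is not supermodular in that price and the state.

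## 2. Customer Trend Demand Model

### 2.1. Model Formulation

There are $n$ customers or customer groups, $T$ periods, a memory of $M$ periods, and trend weights $p_{c'c}\ge0$. As in Baardman et al. (2023), $c'=c$ is allowed. Let $b_{ct}\in[0,1]$ be the purchase rate of customer $c$ in period $t$, with $b_{ct}=0$ for $t\le0$. The exposure of $c$ is

$$x_{ct}=\sum_{c'=1}^n p_{c'c}\sum_{t'=t-M}^{t-1}b_{c't'}. \tag{1}$$

Put $\rho_c=M\sum_{c'}p_{c'c}$ and $\rho=\max_c\rho_c$, so that $x_{ct}\in[0,\rho_c]$. We assume throughout that $\rho\le1$.

Each *node* $u=(c,t)$ has options $k=0,\dots,K_u$. Option $0$ is the regular price, and larger indices are deeper discounts. Option $k$ has a margin $m_{uk}\ge0$, which includes the group size, and a fixed offer cost $f_{uk}\ge0$. It also has a demand curve $D_{uk}:[0,\rho_c]\to(0,1]$ that is nondecreasing and 1-Lipschitz. Both $D_{uk}$ and $f_{uk}$ are nondecreasing in $k$. A *plan* $\Phi$ selects an option $\Phi_u$ at each node, and

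$$b_u=D_{u\Phi_u}(x_u). \tag{2}$$

We call these data an *instance*. It is *stationary* if the data of node $(c,t)$ do not depend on $t$.

The Lipschitz constant fixes the unit of exposure. The assumption $\rho\le1$ then says that shocks are not amplified, and $\rho<1$ says that they decay. For affine curves, linearity of expectation makes (1)–(2) exact for the purchase probabilities of individuals. For other curves, they form a deterministic model of large groups.

For the classification, we generate instances from a single function.

**DEFINITION 1 (DEMAND MODEL).** Let $\mathcal P$ be the set of rational numbers in a nonempty open interval of positive prices, and let $\bar x,d>0$. A *demand model* is a function $D:\mathcal P\times[0,\bar x]\to[d,1]$ that is strictly decreasing in price, nondecreasing and 1-Lipschitz in exposure, and computable to any precision in polynomial time.

A *$D$-instance* specifies a network, group sizes $N_c>0$, a ladder $r_0>\dots>r_K$ in $\mathcal P$, a unit cost $\kappa\in[0,r_K]$, and base exposures $a_c\in[0,\bar x-\rho_c]$. It is the stationary instance with

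$$D_{uk}(x)=D(r_k,a_c+x),\qquad m_{uk}=N_c(r_k-\kappa),\qquad f_{uk}=0.$$

### 2.2. Reinforcing Demand

**DEFINITION 2 (REINFORCING DEMAND).** A demand model is *reinforcing* if

- (i) $D(r,x)$ is convex in $x$ for every $r$, and
- (ii) the lift $D(r',x)/D(r,x)$ is nondecreasing in $x$ whenever $r'<r$.

An instance is *reinforcing* if every $D_{uk}$ is convex and $D_{ul}/D_{uk}$ is nondecreasing whenever $l>k$.

For smooth demand, (ii) says that exposure does not reduce the absolute price elasticity. Table 1 gives examples, each on a domain where it satisfies Definition 1.

**Table 1** Classification of common demand models

| Model | $D(r,x)$ | Reinforcing? |
|---|---|---|
| Log-linear | $e^{\alpha-\beta r+x}$ | Yes |
| Multiplicative | $\phi(r)s(x)$ | If and only if $s$ is convex |
| Independent buyers and followers | $q(r)+\phi(r)x$ | If and only if $\phi/q$ is nonincreasing |
| Random valuation $v$ with a smooth density | $\mathbb P(v+x\ge r)$ | If and only if the hazard rate is nonincreasing on the relevant range |
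| Additive (Baardman et al. 2023) | $q(r)+x$ | No |
| Logit | $1/(1+e^{\beta r-\alpha-x})$ | No |

## 3. Dynamic Promotion Targeting Optimization Problem

### 3.1. Problem Description

The retailer maximizes the profit

$$R(\Phi)=\sum_u\big(m_{u\Phi_u}b_u-f_{u\Phi_u}\big)$$

subject to (1)–(2). Let $\mathrm{OPT}$ be the maximum, and let $\Omega=\sum_u\max_km_{uk}$. Numerical inputs are rational, $T$ is given in unary, and the curves can be evaluated to any precision in polynomial time.

A plan for a stationary instance is *constant* if each customer receives the same option in all periods. Different customers may receive different options.

**THEOREM 1.** *Let $D$ be a demand model.*

*(a) If $D$ is reinforcing, then for every $D$-instance and $\varepsilon>0$, a plan with profit at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time polynomial in the input size and $1/\varepsilon$. If also $\rho<1$, some constant plan has a loss relative to $\mathrm{OPT}$ that is bounded independently of $T$.*

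*(b) If $D$ is not reinforcing, there is $\varepsilon_D>0$ such that finding a plan with profit at least $(1-\varepsilon_D)\mathrm{OPT}$ is NP-hard. This holds for $D$-instances with two prices, $T\le5$, $\rho\le1/2$, and at most four neighbors per customer. Moreover, there is a $D$-instance with two customers, two prices, $M\le2$ and $\rho\le1/2$ on which promoting one customer in every other period earns a strictly higher long-run average profit than every constant plan.*

Part (a) follows from Theorems 2 and 4. Part (b) is proven in Appendix B.3.

Supermodular maximization does not apply directly to $R$, even for reinforcing demand. Take curves $\phi_k(1+x)$ and a node $v$ that follows a node $u$. Let $V$ be the later profit generated by a unit of $b_v$. The interaction between promoting $u$ and promoting $v$ is a positive multiple of $\phi_1(m_{v1}+V)-\phi_0(m_{v0}+V)$, which can have either sign. However, it is negative only when promoting $v$ is a mistake. Our algorithms exploit this observation.

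### 3.2. Marginal-LP Algorithm

Let $\mathcal C$ be the class of functions on boxes that are continuous, nondecreasing, supermodular, and convex in each coordinate. An optimal price choice preserves this class.

**LEMMA 1.** *Let $(m_k,f_k,D_k)_k$ be the options at a node of a reinforcing instance. Let $F(y,b)\in\mathcal C$, where $b\in[0,1]$, and put*

$$G_k(y,x)=m_kD_k(x)-f_k+F\big(y,D_k(x)\big).$$

*Then $\max_kG_k\in\mathcal C$, and the largest maximizing $k$ is nondecreasing in $(y,x)$.*

The proof is in Appendix A.1. The lemma does not make dynamic programming efficient, because the state has high dimension. We use the value functions only to analyze a linear program.

Write (1)–(2) as a sequence of *gates* $g=0,\dots,\Gamma$ with outputs $y_g\in[0,\bar y_g]$. Gate $0$ outputs $0$, and $\bar y_0=0$. Each node, in chronological order, contributes the following gates.

- A chain of at most $nT$ *adders* computes its exposure. Each adder takes the previous partial sum $y_i$, initially $y_0$, and one earlier purchase rate $y_j$ with trend weight $p$. It outputs $y_i+py_j$, and $\bar y_g=\bar y_i+p$.
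- A *pricing gate* takes the final partial sum $\xi$ and an option $k$. It outputs $D_{uk}(\xi)$, and $\bar y_g=1$.

Thus each gate $g\ge1$ has a set $\mathrm{in}(g)$ of one or two inputs and an output map $o_g(k,\xi)$. Its reward for an output $b$ is $w_g(k,b)=m_{uk}b-f_{uk}$ at a pricing gate. An adder has one option and reward zero. Every $\bar y_g$ is at most 1.

Fix a rational mesh $h>0$ and let $\mathcal Y_g=h\mathbb Z\cap[0,\bar y_g]$. For each option $k$ and each $\xi\in\prod_{i\in\mathrm{in}(g)}\mathcal Y_i$, compute a value $\tilde o_g(k,\xi)\in\mathcal Y_g$ with $o_g-2h\le\tilde o_g\le o_g$. Consider the linear program

$$\begin{aligned}
\mathrm{LP}=\max_{\mu,\nu\ge0}\quad&\sum_{g\ge1}\sum_{k,\xi}\mu_g(k,\xi)\,w_g\big(k,\tilde o_g(k,\xi)\big)\\
\text{s.t.}\quad&\sum_{(k,\xi):\,\tilde o_g(k,\xi)=z}\mu_g(k,\xi)=\nu_g(z)&&\forall g\ge1,\ z\in\mathcal Y_g,\\
&\sum_{(k,\xi):\,\xi_i=z}\mu_g(k,\xi)=\nu_i(z)&&\forall g\ge1,\ i\in\mathrm{in}(g),\ z\in\mathcal Y_i,\\
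&\nu_0(0)=1.
\end{aligned}\tag{3}$$

By induction, each $\mu_g$ and $\nu_g$ is a probability distribution. The constraints only match one-dimensional marginals. A feasible solution need not come from any randomized plan.

**LEMMA 2.** *For every reinforcing instance,*

$$\mathrm{OPT}-2h(nT+1)T\,\Omega\ \le\ \mathrm{LP}\ \le\ \mathrm{OPT}.$$

The proof is in Appendix A.2. The upper bound is the substantive part, and it lets us use (3) to evaluate partial plans.

**ALGORITHM 1. (Marginal-LP)**

1. Set $h=1/\lceil2nT^2(nT+1)/\varepsilon\rceil$.
2. For each node $u$ in turn:
   - (a) For each option $k$, solve (3) with $u$ restricted to $k$ and all previous restrictions retained.
   - (b) Restrict $u$ to an option with the largest value.

**THEOREM 2.** *For every reinforcing instance, the Marginal-LP algorithm returns a plan with profit at least $\mathrm{OPT}-\varepsilon\Omega$, in time polynomial in the input size and $1/\varepsilon$.*

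In a $D$-instance, charging the regular price everywhere earns at least $d\Omega$. Running the algorithm with accuracy $d\varepsilon$ therefore gives the scheme in Theorem 1(a).

Offer costs also let us handle a promotion limit shared by many items.

**COROLLARY 1.** *Consider $I$ items without cross-item effects, each described by a reinforcing instance with zero offer costs and unconstrained optimum $\mathrm{OPT}_i$. Let $\mathrm{OPT}^L$ be the largest total profit when at most $L$ nodes in all are discounted, and let $\Omega$ be summed over items. A feasible plan with profit at least $\mathrm{OPT}^L-\varepsilon\Omega-\max_i\mathrm{OPT}_i$ can be found in time polynomial in the input size and $1/\varepsilon$.*

Theorem 2 and Corollary 1 are proven in Appendix A.3.

**3.2.1. Exact Solution for Affine Demand.** Suppose that $D_{uk}(x)=q_{uk}+\phi_{uk}x$ with rational coefficients. The first term counts independent buyers and the second counts followers.

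**THEOREM 3.** *Consider an instance with affine curves.*

*(a) If $\phi_{uk}/q_{uk}$ is nondecreasing in $k$ at every node, an optimal plan can be found in polynomial time.*

*(b) If $\phi_{uk}$ is nondecreasing in $k$ at every node and offer costs are zero, a randomized polynomial-time algorithm earns at least $\mathrm{OPT}/4$ in expectation.*

The proof, in Appendix A.4, temporarily allows the retailer to charge followers more than independent buyers. This relaxation can be solved by supermodular maximization. Under the hypothesis of (a), the added freedom has no value.

## 4. The Value of Recurring Promotions

### 4.1. Constant Prices for Reinforcing Demand

Consider a stationary instance with $\rho<1$. Under a constant plan $k=(k_c)_c$, the map $b\mapsto\big(D_{ck_c}(M\sum_{c'}p_{c'c}b_{c'})\big)_c$ is a contraction in the maximum norm. It therefore has a unique steady state. Let $\pi(k)$ be the profit per period in this state, let $\pi^*=\max_k\pi(k)$, and let $\Omega_1=\sum_c\max_km_{ck}$.

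**THEOREM 4.** *In a stationary reinforcing instance with $\rho<1$, we have $\mathrm{OPT}\le T\pi^*$ for every $T$. A constant plan that attains $\pi^*$ earns at least $T\pi^*-\Omega_1M\rho/(1-\rho)$.*

As a consequence, we can also solve the static problem of pricing a network in equilibrium.

**COROLLARY 2.** *Under the same assumptions, a constant plan with $\pi(k)\ge\pi^*-\varepsilon\Omega_1$ can be found in time polynomial in the input size, $1/\varepsilon$ and $1/(1-\rho)$.*

Both results are proven in Appendix B.1.

### 4.2. Hardness and Price Cycles for All Other Demand Models

Either failure of Definition 2 makes two promotions substitutes. If convexity fails, the two promotions compete for a common audience. If the lift decreases, promoting a leader makes it less attractive to promote her follower. Placing substitutes along the edges of a graph produces Max-Cut, and placing them in consecutive periods produces a price cycle.

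For a graph with vertex set $U$ and $\gamma\in\{0,1\}^U$, let $\mathrm{cut}(\gamma)$ be the number of edges whose endpoints have different values.

**LEMMA 3.** *Let $D$ be a non-reinforcing demand model and let $\delta>0$. There are constants $\eta,C>0$ with the following property. From any graph $H$ on $U$ with all degrees in $\{1,2,3\}$, one can construct in polynomial time a $D$-instance that satisfies the restrictions of the hardness statement in Theorem 1(b). The instance has plans $\Phi^\gamma$, $\gamma\in\{0,1\}^U$, such that:*

1. *from any plan $\Phi$, one can compute in polynomial time a $\gamma$ with $R(\Phi^\gamma)\ge R(\Phi)$;*
2. *for some number $R_H$ and all $\gamma$, $\;|R(\Phi^\gamma)-R_H-\eta\,\mathrm{cut}(\gamma)|\le\delta\eta|U|$;*
3. *$\mathrm{OPT}\le C|U|$.*

The proof is in Appendix B.2. It needs no smoothness beyond Definition 1.

### 4.3. Insights and Discussion

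The additive model of Baardman et al. (2023) lies on the hard side of Theorem 1. Their reduction uses both a promotion limit and inventory, and Theorem 1(b) shows that neither is needed. The difficulty is already present in the assumption that followers do not respond to their own price. If followers respond at least as strongly as independent buyers, Theorem 3 solves the unconstrained problem exactly on the same network.

The choice of functional form also affects the advice that a model gives. In a stationary market with decaying shocks, a log-linear model never gains from recurring promotions in the long run. Additive and logit models do on some networks. An analyst should therefore estimate how promotional lift varies with exposure before settling on one of these forms.

Our results have limits. The network is taken as known, and inventory and cross-item price effects are not modeled. Part (b) of Theorem 1 concerns some networks rather than all, and its constants depend on $D$ and may be small. We leave open whether non-affine reinforcing instances can be solved exactly in polynomial time.

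## Appendix A: Proofs of Section 3

A continuous function on a box is supermodular and convex in each coordinate exactly when, for every vector $e\ge0$, the increment $F(z+e)-F(z)$ is nondecreasing in $z$. This is the standard characterization of directional convexity, obtained by changing one coordinate at a time. The two descriptions show that $\mathcal C$ is closed under:

- **(C1)** nonnegative linear combinations, addition of constants, and uniform limits;
- **(C2)** replacing one coordinate by a continuous nondecreasing convex function of it;
- **(C3)** composition with a linear map between boxes that has nonnegative coefficients.

In particular, (C3) allows us to set two variables equal or to add unused variables.

### A.1. Proof of Lemma 1

Each $G_k$ lies in $\mathcal C$ by (C1)–(C3). Hence $J=\max_kG_k$ is continuous, nondecreasing, and convex in each coordinate. Write $z=(y,x)$.

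**Step 1.** We claim that for $l>k$,

$$G_l(z)\ge G_k(z)\ \text{ and }\ \hat z\ge z\quad\Longrightarrow\quad(G_l-G_k)(\hat z)\ge(G_l-G_k)(z). \tag{4}$$

Let $\theta=D_l/D_k$, which is at least 1 and nondecreasing. Define

$$\sigma(y,x)=\frac{F(y,D_l(x))-F(y,D_k(x))}{D_l(x)-D_k(x)}$$

where $\theta(x)>1$. Put $\sigma=0$ on the initial interval, possibly empty, where $\theta(x)=1$.

Monotonicity of $F$ gives $\sigma\ge0$. Supermodularity shows that $\sigma$ is nondecreasing in $y$. It is also nondecreasing in $x$, because it is a chord slope of a convex function and both endpoints move to the right. Therefore

$$B(y,x)=m_l\theta(x)-m_k+\sigma(y,x)\big(\theta(x)-1\big)$$

is nondecreasing. Direct substitution gives

$$G_l-G_k=D_k(x)B(y,x)-(f_l-f_k).$$

If $G_l(z)\ge G_k(z)$, then $B(z)\ge0$, since $f_l\ge f_k$ and $D_k>0$. Both factors of $D_kB$ are then nonnegative at $z$ and no smaller at $\hat z$. This proves (4).

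**Step 2.** Let $k$ be optimal at $z$ and $l$ at $z'$. By symmetry, assume $l\ge k$. Then

$$\begin{aligned}
J(z\vee z')+J(z\wedge z')&\ge(G_l-G_k)(z\vee z')+G_k(z\vee z')+G_k(z\wedge z')\\
&\ge(G_l-G_k)(z')+G_k(z')+G_k(z)\\
&=J(z')+J(z).
\end{aligned}$$

The second inequality uses (4) at $z'$ and the supermodularity of $G_k$. Thus $J\in\mathcal C$.

Finally, let $l$ be the largest maximizer at $z$. By (4), it is at least as good as every smaller option at every $\hat z\ge z$. The largest maximizer at $\hat z$ is therefore at least $l$. $\square$

### A.2. Proof of Lemma 2

**Step 1 (lower bound).** Run an optimal plan through the gates with $\tilde o_g$ in place of $o_g$. Point masses at the resulting values are feasible for (3).

Let $e_t$ be the largest error in a purchase rate through period $t$, with $e_0=0$. An exposure in period $t$ has error at most $\rho e_{t-1}+2hnT$. The curves are 1-Lipschitz and $\rho\le1$, so $e_t\le e_{t-1}+2h(nT+1)$. The error in profit is at most $e_T\Omega\le2h(nT+1)T\Omega$.

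**Step 2 (value functions).** Put $F_\Gamma=0$. For $g=\Gamma,\dots,1$ and $y=(y_0,\dots,y_{g-1})$, define

$$J_g(y,\xi)=\max_k\Big\{w_g\big(k,o_g(k,\xi)\big)+F_g\big(y,o_g(k,\xi)\big)\Big\},\qquad F_{g-1}(y)=J_g\big(y,y_{\mathrm{in}(g)}\big).$$

Here $\xi$ is a separate copy of the inputs of $g$, and each coordinate ranges over its full interval $[0,\bar y_i]$. This is the dynamic program of the unrounded problem, so $F_0(0)=\mathrm{OPT}$.

If $F_g\in\mathcal C$, then $J_g\in\mathcal C$, by Lemma 1 for a pricing gate and by (C3) for an adder. Then $F_{g-1}\in\mathcal C$ by (C3). Hence all these functions lie in $\mathcal C$.

**Step 3 (upper bound).** We use the following rearrangement inequality (Lorentz 1953, Tchen 1980). Let $J$ be supermodular, let $Z$ be a finitely supported random vector with marginal quantile functions $Q_i$, and let $\omega$ be uniform on $(0,1)$. Then $\mathbb EJ(Z)\le\mathbb EJ\big((Q_i(\omega))_i\big)$.

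Take any feasible solution of (3), and let $\mathrm{LP}_g$ be the contribution of gate $g$ to its objective. Let $Y_i=Q_i(\omega)$, where $Q_i$ is the quantile function of $\nu_i$ and the same $\omega$ is used for all gates.

Fix $g\ge1$. Given $\omega$, draw $(k,\xi)$ from $\mu_g$ conditioned on $\tilde o_g(k,\xi)=Y_g$. By the first constraint of (3), $(k,\xi)$ has law $\mu_g$. By the second, each $\xi_i$ has law $\nu_i$. Therefore

$$\begin{aligned}
\mathrm{LP}_g+\mathbb EF_g(Y_{\le g})&=\mathbb E\big[w_g(k,Y_g)+F_g(Y_{<g},Y_g)\big]\\
&\le\mathbb EJ_g(Y_{<g},\xi)\\
&\le\mathbb EJ_g\big(Y_{<g},Y_{\mathrm{in}(g)}\big)=\mathbb EF_{g-1}(Y_{<g}).
\end{aligned}$$

The first inequality holds because $Y_g\le o_g(k,\xi)$ and both $w_g(k,\cdot)$ and $F_g$ are nondecreasing. The second is the rearrangement inequality. Summing over $g$ gives $\sum_g\mathrm{LP}_g\le F_0(0)=\mathrm{OPT}$. $\square$

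### A.3. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Deleting options preserves the reinforcing property and does not increase $\Omega$. By Lemma 2, each linear program solved by the algorithm underestimates its restricted optimum by an amount in $[0,\varepsilon\Omega/(nT)]$.

At each node, some option preserves the current optimum. The selected option therefore lowers it by at most $\varepsilon\Omega/(nT)$. After $nT$ steps, one plan remains and the total loss is at most $\varepsilon\Omega$. Each program has $O(n^2T^2)$ gates and $O(h^{-2})$ variables per gate and option, so the running time is polynomial. $\square$

*Proof of Corollary 1.* We use a standard Lagrangian argument. Let $\#\Phi$ be the number of discounted nodes. For $\lambda\ge0$, charge an offer cost $\lambda$ for each option $k\ge1$. Apply Theorem 2 to each item with accuracy $\varepsilon/2$, and call the combined plan $\Phi^\lambda$. If $\#\Phi^0\le L$, return $\Phi^0$.

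Otherwise, let $\Phi^\Omega$ be the plan without discounts, which is optimal for $\lambda=\Omega$. Bisection gives $\lambda^-<\lambda^+$ such that

$$\lambda^+-\lambda^-\le\frac{\varepsilon\Omega}{2InT},\qquad\#\Phi^{\lambda^-}>L\ge\#\Phi^{\lambda^+}.$$

Any plan that follows one of these two plans on each item is within $\varepsilon\Omega$ of maximizing $R(\Phi)-\lambda^+\#\Phi$.

Switch items one at a time from $\Phi^{\lambda^+}$ to $\Phi^{\lambda^-}$, and let $\Psi$ be the first infeasible plan. Then

$$R(\Psi)\ge\mathrm{OPT}^L+\lambda^+(\#\Psi-L)-\varepsilon\Omega\ge\mathrm{OPT}^L-\varepsilon\Omega.$$

The preceding plan is feasible and differs on one item. Its profit is at least $R(\Psi)-\max_i\mathrm{OPT}_i$. $\square$

### A.4. Proof of Theorem 3

Since $q_{uk}$ is positive and nondecreasing in $k$, either hypothesis makes $\phi_{uk}$ nondecreasing in $k$. Write $p_{uv}$ for the weight of $b_u$ in $x_v$.

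**Step 1 (relaxation).** A *split plan* $(k,j)$ gives option $k_u$ to the independent buyers at $u$ and option $j_u\le k_u$ to the followers. Thus $b_u=q_{uk_u}+\phi_{uj_u}x_u$, and its profit is

$$S(k,j)=\sum_u\big(m_{uk_u}q_{uk_u}-f_{uk_u}+m_{uj_u}\phi_{uj_u}x_u\big).$$

Note that $S(k,k)=R(k)$. The later profit generated by a unit of $b_u$ satisfies $V_u=\sum_vp_{uv}\phi_{vj_v}(m_{vj_v}+V_v)$. By linearity,

$$S(k,j)=\sum_u\big(q_{uk_u}(m_{uk_u}+V_u)-f_{uk_u}\big). \tag{5}$$

For fixed $k$, backward induction maximizes all the $V_u$ simultaneously over $j\le k$. The maxima satisfy

$$\tilde V_u(k)=\sum_vp_{uv}\,\psi_v\big(k_v,\tilde V_v(k)\big),\qquad\psi_v(l,V)=\max_{i\le l}\phi_{vi}(m_{vi}+V).$$

Hence $\tilde R(k)=\max_{j\le k}S(k,j)$ is given by (5) with $\tilde V_u(k)$ in place of $V_u$. It can be evaluated in polynomial time, and $\max_k\tilde R(k)\ge\mathrm{OPT}$.

**Step 2 (supermodularity).** The function $\psi_v$ is nondecreasing in both arguments and convex in $V$. Moreover,

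$$\psi_v(l,V)-\psi_v(l-1,V)=\big(\phi_{vl}(m_{vl}+V)-\psi_v(l-1,V)\big)^+$$

is nondecreasing in $V$, because every slope of $\psi_v(l-1,\cdot)$ is at most $\phi_{vl}$.

Suppose that $\tilde V_v$ is nondecreasing and supermodular. It does not depend on $k_v$. By the last display, $\psi_v(k_v,\tilde V_v(k))$ has increasing differences between $k_v$ and any other coordinate. It also has increasing differences between any two other coordinates, because a nondecreasing convex function of a nondecreasing supermodular function is supermodular. By backward induction, every $\tilde V_u$ is nondecreasing and supermodular.

The same pairwise check shows that $q_{uk_u}\tilde V_u(k)$ is supermodular. The remaining terms of $\tilde R$ each depend on one coordinate. Thus $\tilde R$ is supermodular.

Encode $k$ by the set $\{(u,l):1\le l\le k_u\}$. These sets are the ideals of an explicit partial order. A supermodular function on such a family can be maximized with polynomially many evaluations and arithmetic operations (Schrijver 2000). We thus obtain an optimal split plan $(k,j)$ in polynomial time.

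**Step 3 (part (a)).** Fix the choices at all nodes other than $u$. This fixes $x_u\ge0$ and $V_u\ge0$. Dropping the subscript $u$, the part of $S$ that depends on the choices at $u$ is

$$q_k(m_k+V)-f_k+x\,\phi_j(m_j+V).$$

If $\phi_k(m_k+V)\ge\phi_j(m_j+V)$, raising $j$ to $k$ does not decrease $S$. Otherwise,

$$\frac{\phi_k}{q_k}\,q_k(m_k+V)<\frac{\phi_j}{q_j}\,q_j(m_j+V)\le\frac{\phi_k}{q_k}\,q_j(m_j+V),$$

so $q_k(m_k+V)<q_j(m_j+V)$. Since $f_j\le f_k$, lowering $k$ to $j$ does not decrease $S$. Treating the nodes in turn gives an ordinary plan with profit at least $\max_k\tilde R(k)\ge\mathrm{OPT}$.

**Step 4 (part (b)).** We use a random partition, as in the influence-and-exploit strategies of Hartline et al. (2008). Independently at each node, choose $k_u$ or $j_u$ with equal probability.

Expand (5) as a sum over directed paths of nodes. A path with at least one arc contributes the product of $q$ at its first node, a factor $p\phi$ for each subsequent node, and the margin at its last node. With probability at least $1/4$, the first node receives its $k$-option and the last node receives its $j$-option. The path then contributes at least as much as in the split plan, because no intermediate $\phi$ is smaller. A path without arcs keeps its contribution with probability at least $1/2$. All contributions are nonnegative, so the expected profit is at least $S(k,j)/4\ge\mathrm{OPT}/4$. $\square$

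## Appendix B: Proofs of Section 4

### B.1. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Let the state $z\in[0,1]^{nM}$ record the last $M$ periods of purchase rates. Each exposure $x_c(z)$ is linear with nonnegative coefficients. For a discount factor $\delta\in(0,1)$, define

$$(\mathcal TW)(z)=\max_{k_1,\dots,k_n}\Big\{\sum_c(m_{ck_c}b_c-f_{ck_c})+\delta W(z^+)\Big\},$$

where $b_c=D_{ck_c}(x_c(z))$, and $z^+$ appends $b$ to $z$ and drops the oldest period.

Suppose that $W\in\mathcal C$. Then $W_n(z,b)=\delta W(z^+)$ lies in $\mathcal C$ as a function of $(z,b)$. For $c=n,\dots,1$, define

$$W_{c-1}(z,b_{<c})=\max_k\Big\{m_{ck}D_{ck}(x_c(z))-f_{ck}+W_c\big(z,b_{<c},D_{ck}(x_c(z))\big)\Big\}. \tag{6}$$

By Lemma 1 and (C3), these functions lie in $\mathcal C$, and $W_0=\mathcal TW$. The optimal discounted value $W^*$ is the uniform limit of $\mathcal T^i0$. Hence $W^*\in\mathcal C$.

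With $W=W^*$, select the largest maximizer in (6) successively for $c=1,\dots,n$. This is an optimal policy. By Lemma 1 and induction on $c$, both $k_c$ and $b_c$ are nondecreasing in $z$.

The resulting transition $z\mapsto z^+$ is thus a monotone map of a complete lattice into itself, so it has a fixed point $z^*$ (Tarski 1955). From $z^*$, the optimal policy is a constant plan in its steady state. Hence $W^*(z^*)\le\pi^*/(1-\delta)$.

Now take any $T$-period plan $\Phi$, with period profits $R_1,\dots,R_T$. Repeat it forever, starting from $z^*$. Each repetition begins with a nonnegative history. By monotonicity, it earns at least $R_t$ in its $t$-th period. Therefore

$$\frac{1-\delta}{1-\delta^T}\sum_{t=1}^T\delta^{t-1}R_t\le\pi^*.$$

Letting $\delta\to1$ gives $R(\Phi)\le T\pi^*$.

Under a constant plan, induction shows that each $b_{ct}$ is within $\rho^{\lceil t/M\rceil}$ of its steady-state value. These bounds sum to at most $M\rho/(1-\rho)$, which proves the second claim. $\square$

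*Proof of Corollary 2.* Steady states depend only on the products $Mp_{c'c}$, so we may take $M=1$. Choose $T=\lceil2n/(\varepsilon(1-\rho))\rceil$ and apply Theorem 2 with accuracy $\varepsilon/(2n)$. By Theorem 4, the resulting average profit lies in $[\pi^*-\varepsilon\Omega_1/n,\ \pi^*]$. By Lemma 2, so does $\mathrm{LP}/T$ at the mesh used.

The estimate $\mathrm{LP}/T$ remains valid after some customers are restricted to one option for all periods. Fix the customers one at a time, as in Algorithm 1. The total loss is at most $\varepsilon\Omega_1$. $\square$

### B.2. Proof of Lemma 3

We use two prices $r_0>r_1$ and the unit cost $\kappa=r_1$. We measure profit in units of $r_0-r_1$, so the unit margins are 1 and 0. Write $D_j=D(r_j,\cdot)$.

Customers are either *leaders* or *audiences*. Nobody follows an audience, so changing its price to $r_0$ never lowers profit. We assume that this change has been made.

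Each construction uses finitely many real parameters, which do not depend on $H$. Once they are fixed, we replace them by nearby rationals. Since $D$ is Lipschitz in exposure and $\rho<1/2$, this changes the profit at every node by an arbitrarily small amount, uniformly over graphs, plans and periods. All the estimates below that must survive this replacement have slack. Group sizes are bounded and there are $O(|U|)$ nodes, so property 3 holds in both cases.

**Case 1: $D(r_0,\cdot)$ is not convex for some $r_0$.** Choose any $r_1<r_0$ in $\mathcal P$, and let $\beta_j=D_j(0)$, so that $\beta_1>\beta_0$.

By continuity, $D_0$ is not convex on some compact interval inside $(0,\bar x)$. For arbitrarily small $h>0$, this interval contains points $x_0,x_0+h,x_0+2h$ whose values $s_i=D_0(x_0+ih)$ satisfy

$$\eta:=s_1-\frac{s_0+s_2}{2}>0.$$

Otherwise, $D_0$ would be a uniform limit of convex piecewise linear interpolants on the interval. Put $\alpha=(s_2-s_0)/2$, which is at least $\eta$ by monotonicity. For bits $\gamma,\gamma'$,

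$$s_{\gamma+\gamma'}=s_0+\alpha(\gamma+\gamma')+\eta\,\mathbf 1[\gamma\ne\gamma']. \tag{7}$$

Let $p=h/(\beta_1-\beta_0)$ and $a=x_0-2p\beta_0$. For small $h$, we have $a>0$, $a+2p<\bar x$ and $2p<1/2$.

Take $T=2$ and $M=1$. Each vertex $u$ becomes a leader of size $\alpha\deg(u)/\beta_0$, who has base exposure 0 and follows nobody. Each edge becomes an audience of size 1, which has base exposure $a$ and follows both endpoints with weight $p$.

Let $\Phi^\gamma$ promote leader $u$ in period 1 exactly when $\gamma_u=1$, with no other promotions. Removing a promotion in the last period never lowers profit, so property 1 holds.

In period 2, the audience of edge $uu'$ earns $s_{\gamma_u+\gamma_{u'}}$. Promoting $u$ forgoes $\alpha\deg(u)$, which cancels the linear terms in (7). Thus $R(\Phi^\gamma)=R_H+\eta\,\mathrm{cut}(\gamma)$, which gives property 2.

**Case 2: $D_1/D_0$ is not nondecreasing for some $r_1<r_0$.**

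*Step 1 (an indifference point).* The function $\log D_1-\log D_0$ is Lipschitz and not nondecreasing. Hence there is $a\in(0,\bar x)$ at which both curves are differentiable and the numbers $\ell_j=D_j'(a)/D_j(a)$ satisfy $\ell_0>\ell_1\ge0$. In particular, $D_0'(a)>0$. All customers receive base exposure $a$. Put

$$\beta_j=D_j(a),\qquad V^*=\frac{\beta_0}{\beta_1-\beta_0},\qquad A=(1+V^*)\beta_0=V^*\beta_1.$$

Let $\eta_0=A(\ell_0-\ell_1)(\beta_1-\beta_0)/2>0$. Comparing the coefficients of $\gamma\gamma'$ shows that, for bits $\gamma,\gamma'$,

$$A\,\ell_\gamma\beta_{\gamma'}=\eta_0\,\mathbf 1[\gamma\ne\gamma']+(\text{an affine function of }\gamma,\gamma'). \tag{8}$$

*Step 2 (private audiences).* Let $\epsilon>0$ be small. Each leader $u$ has size 1 and is assigned a value $V_u$ from a bounded set of positive numbers. It has a private audience of size $V_u/(\epsilon'D_0'(a))$, which follows only $u$, with weight $\epsilon'$. By differentiability at $a$, we can choose $\epsilon'\in(0,\epsilon]$ so small that this audience's profit in period $t$ is within $\epsilon^2$ of

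$$\text{constant}+V_u\sum_{t'=t-M}^{t-1}b_{ut'}. \tag{9}$$

*Step 3 (the instance).* Take $T=5$ and $M=4$. Color $H$ greedily and properly with colors $\tau_u\in\{1,2,3,4\}$. Each vertex $u$ becomes a leader who follows, with weight $\epsilon$, every neighbor $u'$ of smaller color. We write $u'\to u$ in this case. Set

$$V_u=\frac{V^*+\epsilon\zeta_u}{5-\tau_u}.$$

The numbers $\zeta_u$ will be chosen from a finite set that does not depend on $H$ or $\epsilon$. For small $\epsilon$, we have $V_u>0$, $\rho\le12\epsilon<1/2$ and $a+\rho<\bar x$.

Let $\gamma_{ut}$ indicate a promotion to leader $u$ in period $t$. By (9),

$$R=\text{constant}+\sum_{u,t}\big(1-\gamma_{ut}+(5-t)V_u\big)b_{ut}+\text{error}, \tag{10}$$

where each audience contributes an error of at most $5\epsilon^2$. Uniformly over graphs and plans, $b_{ut}=\beta_{\gamma_{ut}}+O(\epsilon)$, and hence

$$b_{ut}=\beta_{\gamma_{ut}}\Big(1+\epsilon\,\ell_{\gamma_{ut}}\sum_{u'\to u}\ \sum_{1\le t'<t}\beta_{\gamma_{u't'}}\Big)+o(\epsilon). \tag{11}$$

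*Step 4 (one free decision per leader).* Changing $\gamma_{ut}$ affects only a bounded number of customers, because degrees are at most three and colors increase along arcs. By (10), changing it from 0 to 1 changes $R$ by

$$\frac{5-t}{5-\tau_u}\,V^*(\beta_1-\beta_0)-\beta_0+O(\epsilon)=\beta_0\,\frac{\tau_u-t}{5-\tau_u}+O(\epsilon).$$

For small $\epsilon$, it is therefore strictly better to promote $u$ before period $\tau_u$ and not to promote $u$ afterward, whatever the other leaders receive. Let $\Phi^\gamma$ be the plan of this form with $\gamma_{u\tau_u}=\gamma_u$. This proves property 1.

*Step 5 (the cut).* Substitute (11) into (10) for the plan $\Phi^\gamma$. The terms of order zero do not depend on $\gamma$, by the definition of $A$. At order $\epsilon$, there are three kinds of terms that depend on $\gamma$:

- Each leader contributes $\zeta_u\beta_{\gamma_u}$.
- Each arc $u'\to u$ contributes $A\ell_{\gamma_u}\beta_{\gamma_{u'}}$, from the periods $(t',t)=(\tau_{u'},\tau_u)$.
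- Every other pair of periods on an arc involves at most one free bit, and so contributes an affine function of that bit.

By (8),

$$R(\Phi^\gamma)=R_H+\epsilon\eta_0\,\mathrm{cut}(\gamma)+\epsilon\sum_u\big(\chi_u+\zeta_u(\beta_1-\beta_0)\big)\gamma_u+o(\epsilon)|U|.$$

Here $\chi_u$ depends only on the colors of $u$ and its neighbors, and not on $\zeta$ or $\epsilon$. Choose $\zeta_u=-\chi_u/(\beta_1-\beta_0)$. Then choose $\epsilon$ so small that the last term is at most $\delta\epsilon\eta_0|U|/2$ in absolute value. Property 2 holds with $\eta=\epsilon\eta_0$. $\square$

### B.3. Proof of Theorem 1(b)

**Hardness.** Max-Cut is APX-hard on graphs of maximum degree three (Alimonti and Kann 2000). Without isolated vertices, the maximum cut is at least $|U|/4$. Hence there is $\delta_0>0$ such that finding a cut within $\delta_0|U|$ of the maximum is NP-hard on these graphs.

Apply Lemma 3 with $\delta=\delta_0/4$, and put $\varepsilon_D=\delta_0\eta/(2C)$. By properties 1 and 3, a $(1-\varepsilon_D)$-optimal plan yields a $\gamma$ with $R(\Phi^\gamma)\ge\mathrm{OPT}-\varepsilon_DC|U|$. By property 2, its cut is within

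$$\Big(2\delta+\frac{\varepsilon_DC}{\eta}\Big)|U|=\delta_0|U|$$

of the maximum. This proves the hardness statement.

**Price cycles.** We keep the notation of Appendix B.2. In both cases there is one leader and one audience, and the audience is best charged $r_0$. Let $\gamma_t$ indicate a promotion to the leader in period $t$.

In Case 1, take $M=2$. The leader has size $2\alpha/\beta_0$ and base exposure 0, and follows nobody. The audience has size 1 and base exposure $a$, and follows the leader with weight $p$. For $t\ge3$, the profit in period $t$ is

$$2\alpha(1-\gamma_t)+s_{\gamma_{t-1}+\gamma_{t-2}}.$$

By (7), both constant choices earn $s_0+2\alpha$ per period. Alternation earns $s_0+2\alpha+\eta$ on average.

In Case 2, take $M=1$. The leader has size 1 and follows its own past purchases with weight $\epsilon$. It has a private audience as in Step 2, with value $V=V^*+\epsilon\zeta$. By (9), long-run average profit equals a constant plus the time average of

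$$(1-\gamma_t+V)b_t=A+\epsilon\big(\zeta\beta_{\gamma_t}+A\ell_{\gamma_t}\beta_{\gamma_{t-1}}\big)+o(\epsilon),$$

up to an error of $\epsilon^2$.

By (8), the coefficient of $\epsilon$ averages to $\eta_0$ times the frequency of price changes, plus an affine function of the frequency of promotions. Choose $\zeta$ to make this affine function constant. Alternation then exceeds both constant choices by $\epsilon\eta_0+o(\epsilon)$ per period, which is positive for small $\epsilon$.

In both cases the gap is strict, so it persists when the parameters are replaced by nearby rationals. $\square$
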